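# Triangular Solves with Fewer Messages: Fast Block Inversion and Latency Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of messages needed to solve an $n\times n$ triangular system with $k\le n$ right-hand sides (TRSM) on $p$ processors in exact arithmetic. For $n/k\le\sqrt p$, the algorithm of Wicky, Solomonik and Hoefler uses $O(\log^2p+\sqrt{n/k}\,\log p)$ messages at the bandwidth and flop costs of classical matrix multiplication. At the same costs, we need only $O(\log^2p+(n/k)^{3/5}p^{-1/5+\varepsilon})$ messages. We assume a prescribed initial layout and a bandwidth budget of at least $p$ words. The gain over their algorithm is a power of $p$ whenever $p^\delta\le n/k\le p^{3/2-\delta}$. Our algorithm applies fast matrix multiplication across processors. We prove that a non-classical step is necessary: for $n/k\le p^{5/6-\delta}$ and comparably spread input, their bound is optimal among classical algorithms, logarithms included. We also prove a latency–bandwidth tradeoff for arbitrary arithmetic algorithms that start from a block-cyclic layout.

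## I. Introduction

Triangular solves occur inside the standard dense factorizations and whenever those factorizations are applied. The problem is to compute $X$ from
$$L\cdot X=B,$$
where $L\in\mathbb R^{n\times n}$ is nonsingular and lower triangular and $B\in\mathbb R^{n\times k}$. The columns of $B$ can be split into independent groups, so we take $k\le n$ and write $m=n/k$.

Wicky, Solomonik and Hoefler [1] invert diagonal blocks of $L$ before substituting. With $F=O(n^2k/p)$ flops, they obtain the following bandwidth $W$ and latency $S$:
$$
\begin{aligned}
m\le\sqrt p:&\quad W=O\big((n^2k/p)^{2/3}\big), &S&=O\big(\log^2p+m^{1/2}\log p\big),\\
m>\sqrt p:&\quad W=O\big(nk/\sqrt p\big), &S&=O\big(\log^2p+m^{3/4}p^{-1/8}\log p\big).
\end{aligned}\tag{1}
$$
Their parameters give each diagonal block at least one processor when $m=O(p^{3/2})$. We know of no later improvement of (1).

Our main result (Theorem 1) keeps these values of $W$ and $F$ and lowers the two latency bounds to
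$$O\big(\log^2p+m^{3/5}p^{-1/5+\varepsilon}\big)\qquad\text{and}\qquad O\big(m^{9/10}p^{-7/20+\varepsilon}\big).$$
It assumes $m\le p^{3/2-\delta}$, a bandwidth budget of at least $p$ words, and the layout of Section V. In particular, $O(\log^2p)$ messages suffice up to $m=p^{1/3-\delta}$, where (1) is nearly $p^{1/6}$. For $p^\delta\le m\le p^{1/2-\delta}$ and large enough matrices, another tuning lowers $S$, $W$ and $F$ together, each by a power of $p$.

We then prove two lower bounds.

- Theorem 2 concerns classical algorithms, a class that contains substitution, block inversion and their combinations. If the input is spread as in [1], the latency in (1) is optimal in this class for $m\le p^{5/6-\delta}$. Our improvement therefore cannot be obtained by rescheduling classical operations.
- Theorem 3 allows arbitrary arithmetic. From a block-cyclic layout on a square grid, $W=O(nk/\sqrt p)$ forces $S+2=\Omega(\min(\sqrt p,\,m/\sqrt p))$.

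All results concern exact arithmetic. We do not claim the numerical stability discussed in [1].

## II. Preliminaries

### A. Execution Time Model

As in [1], the time is $\alpha S+\beta W+\gamma F$, where messages, words and flops are counted along the critical path. A processor sends one message and receives one message at a time, and memory is unlimited. An algorithm is a straight-line program over $\mathbb R$, using $+,-,\times,\div$, with a fixed communication pattern.

For upper bounds we proceed in rounds, charging each round for its longest message and its longest local computation.

For lower bounds we use two consequences of the model. First, each processor sends at most $W$ words and receives at most $W$ words. Second, the messages can be arranged in $S$ rounds so that a processor receives at most one message per round and every message depends only on earlier rounds. To obtain the rounds, label each message with the length of the longest dependency chain of messages that ends in it.

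### B. Notation

Logarithms are to base two. The numbers $n,k,p$ are powers of four, and $\varepsilon,\delta\in(0,1)$ are arbitrary constants. Following [1], $\Pi(x,y,u)$ is a processor in a grid, and $\circ$ stands for all values of a coordinate.

A *scheme* consists of a power of two $a\ge2$, an integer $r$ with $a^2<r\le a^3$, and linear maps $U,V:\mathbb R^{a\times a}\to\mathbb R^r$ and $Z:\mathbb R^r\to\mathbb R^{a\times a}$ such that
$$AC=Z\big(U(A)\odot V(C)\big).$$
Here $\odot$ is the entrywise product. The *exponent* of the scheme is $\tau=\log_a r\in(2,3]$. Hidden constants may depend on the scheme, $\varepsilon$ and $\delta$. We set
$$W_\tau=\begin{cases}k^2(m^2/p)^{2/\tau}&\text{if } m\le\sqrt p\quad\text{(three large dimensions)},\\ nk/\sqrt p&\text{if } m>\sqrt p\quad\text{(two large dimensions)}.\end{cases}$$
Thus $W_3$ is the bandwidth in (1).

### C. Previous Work

*1) Matrix Multiplication:* Strassen's scheme [2] has $\tau=\log 7$. The matrix multiplication exponent is now known to be at most $9/4$ ([3]; see also [4, Theorem 3.6]), and it depends only on the characteristic of the field [5, Ch. 15]. We use this in the following form: for every $\varepsilon>0$ there is a real scheme with $\tau\le9/4+\varepsilon$.

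Such schemes were parallelized by McColl and Tiskin [6] and by Ballard et al. [7]. Lemmas 2 and 3 restate their breadth-first method in the form we need. Lemma 4 combines it with standard recursive inversion [8], [9], [1].

*2) Triangular Solves:* Irony and Toledo [10] introduced three-dimensional grids for TRSM, and Raghavan [11] used selective inversion for sparse systems. Pan and Preparata [12] combined fast parallel block computations with sequential methods to speed up PRAM algorithms without increasing their work.

Our solver has the outline of [1]. It adds a layout in which $L$ is encoded once for all substitution steps, and it inverts much larger blocks within the same bandwidth.

*3) Lower Bounds:* The tradeoffs of Solomonik et al. [13] concern the dependency graph of substitution and do not cover inversion. Langberg et al. [14] bound the cost of matrix-vector chains over $\mathbb F_2$ on a line network.

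Theorem 2 draws on parse-tree and depth arguments for monotone circuits [15], [16], and on the triple counting of [17]. Theorem 3 uses differentiation of protocols, which goes back to Abelson [18], and a leading-term argument like that of Sawin and Tao [19].

## III. Matrix Multiplication

### A. Redistribution

Broadcasting, reducing, scattering or gathering $h$ words among $q$ processors takes $O(\log q)$ messages and $O(h+\log q)$ words and flops. For the first two operations, pipeline $\lceil\log q\rceil$ packets along a binary tree. For the last two, use recursive halving.

Call a distribution of $N$ words *even* if it uses some number $q'$ of processors, each holding $O(N/q')$ words.

**Lemma 1.** *Let $q$ be a power of two. On $q$ processors, moving $N$ words between two even distributions with at most $H$ words per processor costs $S=O(\log q)$ and $W=O(H+\lceil N/q\rceil\log q)$.*

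*Proof.* Each of the $q'$ holders scatters its data over its own group of $\lfloor q/q'\rfloor$ processors. Symmetrically, the destinations finish by gathering. In between, every processor must send and receive at most $h=O(\lceil N/q\rceil)$ words.

By König's edge-coloring theorem, this pattern splits into $h$ partial permutations. A Beneš network routes every permutation through the same sequence of $2\log q-1$ hypercube exchanges, with at most one word at each processor [20]. Route all $h$ permutations together. ∎

### B. Encoding and Decoding

The $d$-th tensor powers of $U,V,Z$, which we denote by the same letters, multiply $a^d\times a^d$ matrices. We call such matrices *cells*. For a matrix $A$ cut into contiguous cells, let $U_u(A)$ be the matrix obtained by replacing each cell by coordinate $u$ of its image under $U$. Define $V_u$ in the same way. By linearity,
$$AC=Z\Big(\big(U_u(A)\cdot V_u(C)\big)_{0\le u<r^d}\Big),\tag{2}$$
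where $Z$ is applied position by position. This holds for rectangular matrices too.

A *list* of $h$ cells is stored on $r^d$ processors by placing cell $z$, for $0\le z<h$, on processor $z\bmod r^d$. This distribution is even and has at most $h+a^{2d}$ words per processor. To *encode* the list is to apply $U$ or $V$ to every cell and deliver coordinate $u$ to processor $u$. To *decode* is to apply $Z$ to coordinates stored in this way and return a list.

**Lemma 2.** *Encoding or decoding $h$ cells costs $S=O(d)$ and $W,F=O(h+a^{2d})$.*

*Proof.* Write $z\bmod r^d$ in base $r$ as $(z_1,\dots,z_d)$, with $z_d$ least significant. After $j$ levels of the scheme, cell $z$ has become a family of matrices of order $a^{d-j}$, indexed by $(u_1,\dots,u_j)$. Keep each on processor $(u_1,\dots,u_j,z_{j+1},\dots,z_d)$. A processor then holds at most $\lceil h/r^{d-j}\rceil a^{2(d-j)}$ words.

The next level forms $r$ local linear combinations of submatrices and changes one processor digit, which takes $r-1$ rounds. Since $r>a^2$, the words and flops total
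$$O\Big(\sum_{i=0}^d(h/r^i+1)a^{2i}\Big)=O(h+a^{2d}).$$
Decoding reverses the communication pattern. ∎

### C. Cost of a Square Product

**Lemma 3.** *Let $\nu$ and $q$ be powers of two. Two evenly distributed $\nu\times\nu$ matrices with $O(\lceil\nu^2/q\rceil)$ words per processor can be multiplied on $q$ processors, with the result distributed likewise, at cost*
$$S=O(\log q),\qquad W=O(\nu^2/q^{2/\tau}+q),\qquad F=O(\nu^3/q^{3/\tau}+q).$$

*Proof.* Take the largest $d$ with $r^d\le q$ and $a^d\le\nu$. Each matrix has $h=O(\nu^2/q^{2/\tau}+1)$ cells, and $a^{2d}\le q$. Move the operands into lists and encode them. Compute the products in (2) locally in $O(h^{3/2})$ flops, decode, and redistribute. Lemmas 1 and 2 give the bounds, because $\log q=O(q^{1-2/\tau})$. ∎

## IV. Triangular Inversion

We invert by the identity
$$\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix}^{-1}=\begin{bmatrix}L_{11}^{-1}&0\\-L_{22}^{-1}L_{21}L_{11}^{-1}&L_{22}^{-1}\end{bmatrix}.$$
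The two diagonal blocks go to the two halves of the processor set and are inverted concurrently. All processors then perform the two products. The recursion stops at one processor or one matrix entry.

**Lemma 4.** *A nonsingular triangular $\nu\times\nu$ matrix, distributed as in Lemma 3, can be inverted on $q$ processors at cost*
$$S=O(\log^2q),\qquad W=O(\nu^2/q^{2/\tau}+q),\qquad F=O(\nu^3/q^{3/\tau}+q).$$

*Proof.* Each level performs a constant number of redistributions and products, within the bounds of Lemma 3. The base case satisfies the same bounds. Passing from $(\nu,q)$ to $(\nu/2,q/2)$ multiplies $\nu^2/q^{2/\tau}$, $\nu^3/q^{3/\tau}$ and $q$ by constants less than one, so the sums for $W$ and $F$ are geometric. There are at most $\log q$ levels, each with $O(\log q)$ messages. ∎

## V. Iterative Triangular Solver

### A. Parameters and Layout

Let $m\le p^{3/2-\delta}$. The algorithm takes a bandwidth budget $M$ with
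$$\max(p,W_\tau)\le M\le W_3.\tag{3}$$
The condition $M\ge p$ absorbs the rounding terms in the lemmas above. Define
$$\sigma=\left(\frac{n^\tau}{pM^{\tau/2}}\right)^{1/(\tau-1)}.\tag{4}$$
Let $s$ be the largest power of two not exceeding $\max(1,\sigma)$, and put $b=n/s$. We cut $L$ into $b\times b$ blocks $L_{JI}$, and $B$ and $X$ into $b\times k$ blocks $B_J$ and $X_J$.

The substitution runs on a $P\times P\times r^d$ grid $\Pi$. Write $\kappa=k/a^d$.

**Three large dimensions:** Take $P=m$ and the largest $d$ with $a^d\le k/\sqrt M$. We have $d\ge0$ because $W_3\le k^2$. The maximality of $d$ and the bound $M\ge W_\tau$ give
$$\kappa<a\sqrt M,\qquad P^2r^d\le m^2(k/\sqrt M)^\tau\le p,\qquad\sigma^{\tau-1}\le m^{\tau-2}.$$
Hence $s\le m\le\sqrt p$. It follows that $Pa^d\le n/\sqrt M\le n/\sqrt p\le b$ and that $sa^{2d}\le mr^d\le p$.

**Two large dimensions:** Take $P=\sqrt p$ and $d=0$. Here $M=nk/\sqrt p$, so $\sigma^{\tau-1}=m^{\tau/2}p^{\tau/4-1}$ and $1\le\sigma\le p^{1-\delta/2}$. By (4),
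$$b\ge n/\sigma=\sqrt M\,(p/\sigma)^{1/\tau}\ge\sqrt p=P.$$

In both cases the grid fits in the machine, and
$$Pa^d\text{ divides }b,\qquad s\le p^{1-\delta/2},\qquad sa^{2d}\le M.\tag{5}$$

We distribute cells cyclically. Cell $(i,j)$ of $L$ belongs to the fiber $\Pi(i\bmod P,\,j\bmod P,\circ)$. The cells in cell row $i$ of $B$ or $X$ belong to $\Pi(i\bmod P,\,i\bmod P,\circ)$. A fiber keeps one list for its cells in the diagonal blocks of $L$, one for its other cells of $L$, and one for each $B_J$ and each $X_J$.

There is one copy of the input, with $O(n^2/p+M)$ words per processor. For two large dimensions, $L$ has the ordinary cyclic layout.

### B. The Algorithm

For an encoded matrix, $[x,y]$ selects the rows congruent to $x$ and the columns congruent to $y$ modulo $P$. A single index $[y]$ selects rows only. We use two operations.

- **Spread**$(Y)$: each fiber $\Pi(y,y,\circ)$ encodes its cells of $Y$ with $V$. Then $\Pi(y,y,u)$ broadcasts $V_u(Y)[y]$ to $\Pi(\circ,y,u)$.
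- **Collect**: the local matrices on $\Pi(x,\circ,u)$ are summed onto $\Pi(x,x,u)$. Then each fiber $\Pi(x,x,\circ)$ decodes.

---

$X=\textbf{Fast-Inv-TRSM}(L,B,M)$

**Require:** $L$ and $B$ are distributed as in Section V-A.

1. Move each $L_{JJ}$ to its own group of $p/s$ processors and invert it by Lemma 4. Return the inverse to the place of $L_{JJ}$, and call the resulting matrix $\tilde L$.
2. Each fiber encodes its cells of $\tilde L$ with $U$, so that $\Pi(x,y,u)$ holds $U_u(\tilde L)[x,y]$.
3. **For** $J=1,\dots,s$, execute lines 4–7.
4. $\quad Y_J=B_J-\textbf{Collect}\big(\sum_{I<J}U_u(\tilde L_{JI})[x,y]\cdot V_u(X_I)[y]\big)$
5. $\quad\textbf{Spread}(Y_J)$
6. $\quad X_J=\textbf{Collect}\big(U_u(\tilde L_{JJ})[x,y]\cdot V_u(Y_J)[y]\big)$
7. $\quad\textbf{Spread}(X_J)$

**Ensure:** $LX=B$, with $X$ distributed like $B$.

---

Lines 2, 5 and 7 put every operand of lines 4 and 6 on $\Pi(x,y,u)$. Summing over $y$ completes the products in (2). The algorithm therefore computes
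$$X_J=L_{JJ}^{-1}\Big(B_J-\sum_{I<J}L_{JI}X_I\Big),$$
which proves correctness.

## VI. Cost Analysis of the Iterative TRSM

**Theorem 1.** *Fix a scheme of exponent $\tau$. Let $k\le n\le kp^{3/2-\delta}$, let $M$ satisfy (3), and define $\sigma$ by (4). From the layout of Section V-A, Fast-Inv-TRSM solves $LX=B$ with*
$$S=O(\log^2p+\sigma\log p),\qquad W=O(M),\qquad F=O(n^2k/p).$$
*If $m\le\sqrt p$, then moreover $F=O(M^{3/2})$.*

We prove the theorem by costing the parts of the algorithm in turn.

### A. Inversion and Encoding Cost

Put $q=p/s$. Since $s>\sigma/2$,
$$\frac{b^2}{q^{2/\tau}}=\left(\frac{n^\tau}{ps^{\tau-1}}\right)^{2/\tau}=M\left(\frac\sigma s\right)^{2(\tau-1)/\tau}=O(M).\tag{6}$$
Also $q\le p\le M$. By Lemma 4, the concurrent inversions take $O(\log^2p)$ messages, $O(M)$ words and $O(M^{3/2})$ flops.

Each of the two moves in line 1 carries $sb^2$ words between even distributions. In the inversion groups the load is $\lceil b^2/q\rceil=O(M)$. On the grid the load is $b^2/q$ for two large dimensions, and at most $\kappa^2+a^{2d}=O(M)$ for three. By Lemma 1, each move takes $O(\log p)$ messages and
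$$O\big(M+\lceil b^2/q\rceil\log p\big)=O(M)$$
words. The last step uses $b^2/q=O(Mq^{2/\tau-1})$ from (6) and $q\ge p^{\delta/2}$ from (5).

Line 2 does nothing when $d=0$. Otherwise a fiber holds at most $(n/(Pa^d))^2=\kappa^2$ cells. Lemma 2 then gives $O(\log p)$ messages and $O(M)$ words and flops.

### B. Solve and Update Cost

In each Spread or Collect, a diagonal fiber handles
$$h=\frac{bk}{Pa^{2d}}$$
cells. This equals $\kappa^2/s$ for three large dimensions and $M/s$ for two, so $h=O(M/s)$. The accompanying broadcasts and reductions have length $h$.

**Latency Cost:** There are $4s$ such operations, each with $O(\log p)$ messages.

**Bandwidth Cost:** By Lemma 2 and (5), they move
$$O\big(s(h+a^{2d}+\log p)\big)=O(M)$$
words in total.

**Flop Cost:** The same bound covers encoding, decoding, reductions and subtractions. In the local products, each stored entry of $U_u(\tilde L)$ multiplies one row of length $\kappa$. They therefore take $O\big((n/(Pa^d))^2\kappa\big)$ flops altogether. This is $O(\kappa^3)=O(M^{3/2})$ for three large dimensions and $O(n^2k/p)$ for two.

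### C. Total Cost

In both regimes, $M^{3/2}\le W_3^{3/2}\le n^2k/p$. Adding the costs above and using $s\le\max(1,\sigma)$ proves Theorem 1. ∎

## VII. Parameter Tuning

Equation (4) can be rewritten as
$$\sigma=\lambda\left(\frac p\lambda\right)^{\theta},\qquad\lambda=\frac{n^2}{pM},\qquad\theta=\frac{\tau-2}{2\tau-2}.\tag{7}$$
The classical scheme has $\theta=1/4$, and with $M=W_3$ it recovers (1). Strassen's scheme has $\theta<0.224$. The schemes of [3] give $\theta\le1/10+\varepsilon$. Since $p^\delta\le p/\lambda\le p^2$, every scheme with $\tau<3$ reduces $\sigma$ by a power of $p$. At $M=W_3$, the latency therefore improves on (1) by a power of $p$ whenever $m\ge p^\delta$.

Below we take $\tau$ sufficiently close to $9/4$ and keep the hypotheses of Theorem 1.

**Three large dimensions, fewest messages:** For $M=W_3$ we have $\sigma=(m^\tau/p^{3-\tau})^{1/(3\tau-3)}$. Hence
$$S=O\big(\log^2p+m^{3/5}p^{-1/5+\varepsilon}\big),\qquad W=O\big((n^2k/p)^{2/3}\big),\qquad F=O(n^2k/p).$$
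For $m\le p^{1/3-\delta}$, choosing $\varepsilon\le3\delta/5$ gives $S=O(\log^2p)$.

**Three large dimensions, fewest words:** If $W_\tau\ge p$, we may take $M=W_\tau$. Then $\sigma=m^{(\tau-2)/(\tau-1)}$, and
$$S=O\big(\log^2p+m^{1/5+\varepsilon}\log p\big),\quad W=O\big(k^2(m^2/p)^{8/9-\varepsilon}\big),\quad F=O\big(k^3(m^2/p)^{4/3-\varepsilon}\big).$$
The corresponding exponents in [1] are $1/2$, $2/3$ and $1$. Since $m^2/p\le1$, all three bounds improve.

**Two large dimensions:** Here $\lambda=m/\sqrt p$, so
$$S=O\big(m^{9/10}p^{-7/20+\varepsilon}\big),\qquad W=O(nk/\sqrt p),\qquad F=O(n^2k/p).$$

This latency bound reaches $\sqrt p$ near $m=p^{17/18}$. Beyond that point, if $k\ge\sqrt p$, one can use the standard systolic schedule (cf. [20]). Distribute $L$ in contiguous blocks on a $\sqrt p\times\sqrt p$ grid, place $B$ on the first processor column, and split the right-hand sides into $\sqrt p$ groups.

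Processor $(x,y)$ with $x\ge y$ handles group $c$ at step $x+y+c$. A diagonal processor solves with its block and passes the solution down. Any other processor updates the residual, passes it right, and forwards the solution down. There are $O(\sqrt p)$ steps, each with $O(nk/p)$ words and $O(n^2k/p^{3/2})$ flops. Thus
$$S=O(\sqrt p),\qquad W=O(nk/\sqrt p),\qquad F=O(n^2k/p).\tag{8}$$

## VIII. Latency Lower Bounds

In this section every strictly lower entry of $L$ starts on exactly one processor, and each entry of $X$ is produced by a designated processor. The number of flops is unrestricted. The letter $q$ now names a processor.

### A. Classical Algorithms

Consider inputs with unit diagonal. Give $L(i,j)$, for $i>j$, the *matrix type* $(i,j)$, and give $B(i,c)$ the *vector type* $(i;c)$. We call an algorithm *classical* if, on such inputs, it forms nonconstant values only by the following operations:

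- a linear combination, with constant coefficients, of values of one type, which keeps that type;
- a product of types $(i,j)$ and $(j,l)$, which has type $(i,l)$;
- a product of types $(i,j)$ and $(j;c)$, which has type $(i;c)$.

Recomputation is allowed. Substitution, the algorithms of [1], and Fast-Inv-TRSM with the classical scheme all belong to this class.

**Theorem 2.** *Suppose a classical algorithm starts with at most $D$ entries of $L$ on each processor and has bandwidth cost at most $W$. Put*
$$g=\frac n{\sqrt{D+2W}},\qquad\mu=\min\left(g,\ \sqrt{\frac{n^3}{pW^{3/2}}}\right).$$
*If $g$ exceeds an absolute constant, then*
$$S=\Omega\big(\log^2g+\mu\log(2g/\mu)\big).$$

The proof follows one random term of the solution through the computation.

**Paths:** Fix an integer $1\le t\le g/16$. Take $t+1$ successive layers of $w=\lfloor n/(t+1)\rfloor\ge n/(4t)$ indices each, and put $\rho=(D+2W)/w^2$. Then
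$$\sqrt\rho\le4t/g\le1/4.$$
Choose a path $\pi=(i_0,\dots,i_t)$ by taking an independent uniform index from each layer. The monomial
$$L(i_t,i_{t-1})\cdots L(i_1,i_0)\,B(i_0,1)$$
occurs in $X(i_t,1)$ with coefficient $\pm1$.

Let $G_q$ be the undirected graph on the row indices whose edges are the matrix types that $q$ sends or receives, together with its initial entries that join consecutive layers. Let $D_q$ be the number of these initial entries, and let $e_q$ be the number of edges of $G_q$. Then
$$e_q\le D_q+2W\le\rho w^2,\qquad\sum_qD_q=tw^2.$$

**Pieces:** Trace the monomial backwards from the output. At a linear combination, keep one operand that contains it. At a product, split it between the factors. At a received word, move to the sender. This gives a tree with $t+1$ input leaves, in which every value represents a subpath of $\pi$.

Cut the tree at its messages into *pieces*, each executed by one processor. The *operands* of a piece are its leaves, which that processor holds initially or receives. They divide the subpath of its result into consecutive subpaths. If $\ell$ denotes the number of operands of a piece, then
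$$\sum_{\text{pieces}}(\ell-1)=t.\tag{9}$$

**Branches:** A *branch* starts at the top piece, picks an operand, and moves to the piece that sent it. It continues until it picks an input. Its *frontier* consists of that input and all operands it did not pick. The frontier divides $\pi$ into one vector type and $h$ matrix types, where $h$ is the sum of $\ell-1$ over the pieces on the branch. We call $h$ the *length* of the branch.

**Lemma 5.** *If at least half of all paths have a branch of length at least $h_0$, then*
$$3S+4\ge\lfloor h_0/2\rfloor\log\frac g{4t}.$$

*Proof.* Condition on $i_t$, which fixes the top processor. A branch has at most $S+1$ pieces. Their processors are determined by the set of rounds in which the branch crosses a message, because each processor receives from at most one sender per round. This gives at most $2^S$ sequences of processors.

Read the $h$ matrix types of the frontier in their order along $\pi$. The depths of their pieces first weakly increase and then weakly decrease. There are at most $\binom{h+2S+1}h\le2^{h+2S+1}$ such sequences of depths. So there are at most $2^{h+3S+1}$ possibilities for the list $(q_1,\dots,q_h)$ of processors holding these types. The $j$-th type is an edge of $G_{q_j}$.

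Fix such a list and let $f=\lfloor h/2\rfloor$. The types numbered $1,3,\dots,2f-1$ are vertex-disjoint edges that avoid $i_t$. There are at most $(\rho w^2)^f$ candidates for these edges. A candidate has all its vertices on $\pi$ with probability at most $w^{-2f}$.

Put $f_0=\lfloor h_0/2\rfloor$. Since $\rho\le1/16$, a branch of length at least $h_0$ exists with probability at most
$$\sum_{h\ge h_0}2^{h+3S+1}\rho^{\lfloor h/2\rfloor}\le3\cdot2^{3S+1}\sum_{f\ge f_0}(4\rho)^f\le2^{3S+3}\rho^{f_0/2}.$$
By hypothesis this is at least $1/2$. Take logarithms and use $\sqrt\rho\le4t/g$. ∎

*Proof of Theorem 2.* We apply Lemma 5 to two different branches.

**The first term:** Assume $g\ge256$ and take $t=\lfloor\sqrt g\rfloor$. Follow the branch that always picks the operand with the most input leaves below it. Along this branch,
$$t+1\le\prod\ell\le2^{\sum(\ell-1)}=2^h.$$
Every path therefore has a branch of length at least $\frac12\log g$. Lemma 5 gives $S=\Omega(\log^2g)$.

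**The second term:** If $\mu<256$, this term is $O(\log g)$ and we are done. Otherwise take $t=\lfloor\mu/64\rfloor\ge4$, so that $\sqrt\rho\le1/16$. Follow the branch that ends at $B(i_0,1)$, and let $h$ be its length.

By (9), $t-h$ is the sum of $\ell-1$ over the pieces off this branch. Such a piece has only matrix types, and its processor $q$ sends its result.

- If $\ell=2$, its operands and result form a triangle of $G_q$ with vertices on $\pi$.
- If $\ell\ge3$, its operands numbered $j$ and $j+2$ give $\ell-2\ge(\ell-1)/2$ pairs of disjoint edges of $G_q$ with vertices on $\pi$.

No triangle or pair is counted twice, since each type is an operand of at most one piece with $\ell\ge2$.

A graph with $e$ edges and adjacency matrix $A$ has $\frac16\operatorname{tr}A^3\le\frac16(2e)^{3/2}\le\frac12e^{3/2}$ triangles. It has at most $e^2/2$ pairs of edges. Using $e_q\le\rho w^2$ and $e_q^{3/2}\le\sqrt2D_q^{3/2}+4W^{3/2}$, we obtain
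$$
\begin{aligned}
\mathbb E[t-h]&\le\sum_q\left(\frac{e_q^{3/2}}{2w^3}+\frac{e_q^2}{w^4}\right)\le\sum_q\frac{e_q^{3/2}}{w^3}\\
&\le\frac{\sqrt{2D}\,tw^2+4pW^{3/2}}{w^3}\le\frac{\sqrt2}{16}\,t+\frac{256\,t^3}{\mu^2}\le\frac t4.
\end{aligned}
$$
By Markov's inequality, $h\ge t/2$ for at least half of the paths. Lemma 5 now gives $3S+4\ge\lfloor t/4\rfloor\log(16g/\mu)$. ∎

**Corollary 1.** *For large $p$, a classical algorithm with $W=O(W_3)$ and $D=O(n^2/p+W_3)$ has*
$$S=\begin{cases}\Omega(\log^2p+m^{1/2}\log p)&\text{if }m\le\sqrt p,\\ \Omega(m^{3/4}p^{-1/8}\log p)&\text{if }\sqrt p<m\le p^{5/6-\delta},\\ \Omega(\sqrt p)&\text{if }m\ge p^{5/6}.\end{cases}$$

*Proof.* Apply Theorem 2 with $W=\Theta(W_3)$ and $D=\Theta(n^2/p+W_3)$. If $m\le\sqrt p$, then $g=\Theta((mp)^{1/3})$ and $\mu=\Theta(\sqrt m)$, so $g/\mu=\Omega(p^{1/4})$. Otherwise $g=\Theta(\sqrt p)$ and $\mu=\Theta(\min(\sqrt p,\,m^{3/4}p^{-1/8}))$. In the middle range, $g/\mu=\Omega(p^{3\delta/4})$. ∎

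The layouts of [1] and of Section V both satisfy the hypothesis on $D$. The three bounds match (1) and, for $k\ge\sqrt p$, (8).

### B. Arbitrary Algorithms

**Theorem 3.** *Suppose the rows of $L$ are partitioned into classes of size at most $R$, and each processor initially holds entries from at most one class. Then every TRSM algorithm satisfies*
$$S+2\ge\frac{n^2}{nR+2pW}.$$

*Proof.* We fix the contents of all messages and show that $L^{-1}$ can then couple the inputs of at most $S+1$ processors at a time. Put $h=S+2$.

**Fixing the messages:** Let $\Phi(L,B)$ be the list of all words sent. It is a rational map with at most $pW$ components. Call an input *regular* if $L$ is nonsingular, no division by zero occurs, and the Jacobian of $\Phi$ with respect to the strictly lower entries has its largest possible rank. Regular inputs form a dense open set.

Fix a regular input, and freeze $B$ and the diagonal of $L$. In a small box around $L$, the matrices with the same value of $\Phi$ form a manifold $\mathcal Y$ of codimension at most $pW$, by the constant rank theorem.

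The set $\mathcal Y$ is closed under mixing: if each processor takes its entries from some member of $\mathcal Y$, the resulting matrix is in $\mathcal Y$. Indeed, by induction on the rounds, every processor receives the original words and therefore sends the original words.

Let $T_q$ be the projection of the tangent space of $\mathcal Y$ at $L$ onto the entries held by $q$. Then
$$\sum_q\dim T_q\ge\binom n2-pW.\tag{10}$$
Take distinct processors $q_1,\dots,q_h$ and matrices $\Delta_j\in T_{q_j}$. Mixing $h$ smooth curves in $\mathcal Y$ gives a family
$$L(\xi)=L+\sum_{j=1}^h\Gamma_j(\xi_j)\in\mathcal Y,$$
where $\Gamma_j$ is supported on the entries of $q_j$, $\Gamma_j(0)=0$ and $\Gamma_j'(0)=\Delta_j$.

**Differentiating:** We have $L^{-1}(i,j)=\partial X(i,1)/\partial B(j,1)$. Regard each sent word and each output as a function of its processor's inputs and received words. The chain rule expresses this derivative as a sum, over chains of at most $S$ transmitted words, of products of at most $S+1$ local partial derivatives.

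On $\mathcal Y$ all received words are constant. So at $L(\xi)$ each factor depends on at most one $\xi_j$, and each product omits at least one of the $h$ variables. Hence $\partial_{\xi_1}\cdots\partial_{\xi_h}L(\xi)^{-1}=0$. At $\xi=0$ this says
$$\sum_\psi L^{-1}\Delta_{\psi(1)}L^{-1}\cdots\Delta_{\psi(h)}L^{-1}=0,$$
where $\psi$ ranges over the permutations of $1,\dots,h$.

Now let $L\to I$ through regular inputs. By compactness of Grassmannians, we may pass to a subsequence along which every $T_q$ has constant dimension and converges. Denote the limits again by $T_q$. They satisfy (10), and
$$\sum_\psi\Delta_{\psi(1)}\cdots\Delta_{\psi(h)}=0\tag{11}$$
for all distinct $q_1,\dots,q_h$ and all $\Delta_j\in T_{q_j}$.

**Leading positions:** Give position $(i,j)$, for $i>j$, the weight $2^i-2^j$. These weights are distinct. Call a position *leading* if it is the heaviest nonzero position of some matrix in some $T_q$. By Gaussian elimination, $T_q$ contributes $\dim T_q$ leading positions. By (10), all but at most $pW$ positions are leading.

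Conjugation by $\operatorname{diag}(z^{2^1},\dots,z^{2^n})$ multiplies entry $(i,j)$ by $z^{2^i-2^j}$. Conjugate (11), divide each conjugated $\Delta_j$ by its heaviest nonzero entry, and let $z\to\infty$. We find that (11) also holds for the matrix units at any $h$ leading positions with distinct owners.

Form a graph on $1,\dots,n$ by joining $i>j$ if $(i,j)$ is not leading or if rows $i$ and $j$ lie in the same class. It has $e\le pW+n(R-1)/2$ edges. By Turán's theorem, it has an independent set of size at least
$$\frac{n^2}{n+2e}\ge\frac{n^2}{nR+2pW}.$$

Suppose this exceeds $h$, and choose $i_0<\dots<i_h$ in the independent set. The positions $(i_j,i_{j-1})$ are leading. Their owners are distinct because their rows lie in different classes. For the corresponding matrix units, exactly one product in (11) is nonzero, which is a contradiction. ∎

A balanced block-cyclic layout on a $\sqrt p\times\sqrt p$ grid has $R=n/\sqrt p$. With $W=O(nk/\sqrt p)$, Theorem 3 gives
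$$S+2=\Omega\big(\min(\sqrt p,\ m/\sqrt p)\big).$$
For $m\ge p$ and $k\ge\sqrt p$, the schedule (8) is therefore optimal among all algorithms with such a layout and bandwidth. For $\sqrt p<m\le p$, the lower bound is the factor $\lambda$ in (7). In that range, the latency of Theorem 1 is within a factor $O(p^{1/10+\varepsilon})$ of optimal.

## IX. Conclusion

The table lists latency costs at $W=O(W_3)$ and $F=O(n^2k/p)$, assuming $W_3\ge p$. The upper bound $\sqrt p$ in the last row is (8) and also needs $k\ge\sqrt p$.

| Range of $m=n/k$ | Algorithm of [1] | Classical lower bound (Corollary 1) | Theorem 1 and (8) |
|---|---|---|---|
| $1\le m\le p^{1/3-\delta}$ | $\log^2p+m^{1/2}\log p$ | $\log^2p+m^{1/2}\log p$ | $\log^2p$ |
| $p^{1/3}\le m\le p^{1/2}$ | $m^{1/2}\log p$ | $m^{1/2}\log p$ | $m^{3/5}p^{-1/5+\varepsilon}$ |
| $p^{1/2}\le m\le p^{5/6-\delta}$ | $m^{3/4}p^{-1/8}\log p$ | $m^{3/4}p^{-1/8}\log p$ | $m^{9/10}p^{-7/20+\varepsilon}$ |
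| $p^{5/6}\le m\le p^{3/2-\delta}$ | $m^{3/4}p^{-1/8}\log p$ | $\sqrt p$ | $\min(\sqrt p,\ m^{9/10}p^{-7/20+\varepsilon})$ |

For $p^\delta\le m\le p^{17/18-\delta}$, the new solver uses polynomially fewer messages than any classical algorithm with the same bandwidth and input load. The constants of schemes with exponent near $9/4$ are large, although Strassen's scheme already improves (1) by a power of $p$. We leave open a rounding-error analysis of the solver and the remaining gap between Theorems 1 and 3.
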